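# The Exact Price of Information in Linear-Quadratic Pursuit-Evasion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon linear-quadratic pursuit-evasion games, with or without process noise, whose full-information Riccati equation has a solution. The pursuer learns the state only through a remote sensor, whereas the evader observes the state and the pursuer's input. When the sensor pays for the energy it puts into a Gaussian channel with noiseless feedback, we determine the exact value of the game over all nonlinear and randomized strategies. The excess over the full-information value is the infimum of a deterministic functional, which charges a matrix path for violating a Riccati inequality. The lower bound holds for every channel when mutual information is priced instead of energy.

Without process noise, the same functional gives a sharp threshold for the number of bits per game. Below the threshold, the evader gains a fixed fraction of its energy allowance. Above it, when $N$ copies of the game share the link, that fraction is doubly exponentially small in $N$. For simple motion we find the threshold in closed form.

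## I. Introduction

A pursuer that depends on a remote sensor need not hear from it all the time. Maity [1] showed that finitely many exact state samples secure the full-information value of a linear-quadratic pursuit-evasion game. The samples are placed at the escape times of a Riccati equation, as in sampled-data $H_\infty$ control [2], and with too few of them the evader's payoff is unbounded. An exact sample, however, carries infinitely many bits. Counting samples therefore leaves open how much information the pursuer needs and what a noisy link costs.

In this paper, we answer these questions in any state dimension, for time-varying data and on any finite horizon on which the full-information Riccati equation is solvable. We obtain:

1. an evader strategy that enforces a tradeoff between payoff and mutual information against every sensor, channel and pursuer (Theorem 1);
2. the exact value of the game over a Gaussian feedback channel with priced energy, which shows that this tradeoff is tight (Theorem 2);
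3. a bit threshold for games without process noise, necessary for any number of copies of the game and sufficient for many copies (Theorem 3).

The difficulty is that the signal to be communicated is chosen by an opponent who watches the receiver. The main step is to convert the optimality conditions of the sensor's design problem into a strategy for that opponent.

Games with priced exact observations were studied in [3]. In [4], a sensing-limited player best responds to an opponent who keeps its full-information strategy. In networked control, the information needed for stabilization is classical [5], [6], and the tradeoff between information and quadratic cost is known for Gaussian disturbances [7]–[9]. Removing the evader from our model gives a continuous-time form of that tradeoff.

Less is known for adversarial disturbances. Finite-set feedback cannot give an unstable plant a finite gain [10], although input-to-state stability is possible (see [11] and its references). The closest work is by Malik, Kostina and Hassibi [12]. They bound the bit rate needed for a given $H_\infty$ level when the only uncertainty is the initial state of a discrete-time plant, and their bounds meet for scalar plants at high rate. To our knowledge, no exact tradeoff was known for an adversary that acts throughout the horizon.

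Several ingredients are borrowed. The description of the evader by its deviation from equilibrium is from [1]. Transmitting the receiver's estimation error goes back to Schalkwijk and Kailath [13]. Minimizing a sum of positive generalized eigenvalues over metrics appears in the theory of restoration entropy, for systems without an adversary [14]. Lemma 4 is a variant of the rate-distortion bound for Gauss–Markov sources [7], [8], and the volume count in Theorem 3 is of the kind used in [5].

Section II sets up the game. Section III reduces it to an estimation problem and introduces the functional. Section IV proves the results, and Section V lists open problems.

## II. Problem Formulation

The state $x(t)\in\mathbb R^n$ follows

$$dx=(Ax+Bu_p+Cu_e)\,dt+\Gamma\,d\beta,\qquad x(0)=x_0, \tag{1}$$

where $\beta$ is a standard Brownian motion and $x_0$ is common knowledge. The pursuer chooses $u_p$ to minimize, and the evader chooses $u_e$ to maximize,

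$$J=\mathbb E\Big[\int_0^T\big(\|x\|_Q^2+\|u_p\|_{R_p}^2-\|u_e\|_{R_e}^2\big)dt+\|x(T)\|_{Q_f}^2\Big].$$

Here $R_p,R_e\succ0$ and $Q,Q_f\succeq0$. The coefficients may depend continuously on time. The game of [1] has $\Gamma=0$.

**Assumption 1.** The equation

$$\dot P+A^\top P+PA+Q+P(CR_e^{-1}C^\top-BR_p^{-1}B^\top)P=0,\qquad P(T)=Q_f,$$

has a solution on $[0,T]$.

This assumption is in force throughout. It holds, for instance, when $CR_e^{-1}C^\top\preceq BR_p^{-1}B^\top$.

The sensor and the pursuer form a *team*. The sensor sends a signal $s(t)\in\mathbb R^n$, and the pursuer receives

$$dy=s\,dt+d\beta_c, \tag{2}$$

where $\beta_c$ is another standard Brownian motion. The pursuer observes only $y$. The sensor observes $x$ and, through noiseless feedback, $y$. The evader observes $x$ and $u_p$. All observations are causal. At a price $\theta>0$ per unit of energy, the payoff is

$$J_\theta=J+\theta\,\mathbb E\int_0^T\|s\|^2dt .$$

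Each side may draw a private random seed at time $0$. The two seeds, $\beta$ and $\beta_c$ are independent. A *play* is a triple $(s,u_p,u_e)$ of square-integrable processes adapted to the filtration that these generate, in which $u_p$ is a causal function of $y$ and the team's seed.

A strategy *guarantees* a bound if the bound holds in every play consistent with it. A number is the *value* of the game if each side can guarantee it to within any $\delta>0$. The strategies that we construct for this game are linear systems with continuous coefficients, so each has a unique response to every input of the opponent.

For a symmetric matrix $U$, we write $U_+$ for its positive part. The map $U\mapsto\operatorname{tr}U_+=\max_{0\preceq Z\preceq I}\operatorname{tr}(ZU)$ is subadditive. Mutual information is denoted by $\mathbb I$, and logarithms are natural. Integrals without limits are over $[0,T]$.

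## III. Closed-loop Value and the Riccati Residual

Define the deviations of the players from their closed-loop equilibrium inputs by

$$z=R_p^{1/2}(u_p+R_p^{-1}B^\top Px),\qquad w=R_e^{1/2}(u_e-R_e^{-1}C^\top Px).$$

Itô's formula for $\|x\|_P^2$ gives

$$J=J^*+\mathbb E\int\big(\|z\|^2-\|w\|^2\big)dt,\qquad J^*=\|x_0\|^2_{P(0)}+\int\operatorname{tr}(\Gamma^\top P\Gamma)\,dt, \tag{3}$$

so $J^*$ is the full-information value.

Let $A_1=A+CR_e^{-1}C^\top P$, and let $\dot\Phi=A_1\Phi$ with $\Phi(0)=I$. Write $x=x^p+\Phi\xi$, where $\dot x^p=A_1x^p+Bu_p$ and $x^p(0)=x_0$. Then

$$d\xi=Gw\,dt+H\,d\beta,\qquad \xi(0)=0,\qquad z=K\xi-\hat z, \tag{4}$$

where

$$G=\Phi^{-1}CR_e^{-1/2},\qquad H=\Phi^{-1}\Gamma,\qquad K=R_p^{-1/2}B^\top P\Phi,$$

and $\hat z=-R_p^{1/2}u_p-R_p^{-1/2}B^\top Px^p$.

The map $u_p\mapsto\hat z$ is causal with a causal inverse. We may therefore let the pursuer choose $\hat z$ and the evader choose $w$. The sensor and the evader can both compute $\xi$ and $\hat z$. The choice $\hat z=0$ is the open-loop strategy of [1].

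Put $W=GG^\top$ and $V=HH^\top$. For a path $M(t)\succ0$ in the Sobolev space $H^1[0,T]$, define the *Riccati residual* and its normalized form by

$$D=\dot M+K^\top K+MWM,\qquad U=M^{-1/2}DM^{-1/2}. \tag{5}$$

The two central quantities of this paper are

$$\boxed{\ \mathcal V(\theta)=\inf_M\int\operatorname{tr}\big(VM+\theta U_+\big)dt,\qquad \mathcal I=\frac12\inf_M\int\operatorname{tr}U_+\,dt.\ } \tag{6}$$

Both endpoints of $M$ are free. The infima are finite, as $M\equiv I$ shows. The functionals are continuous in $H^1$, so $C^1$ paths suffice. Also, $\mathcal V(\theta)\ge2\theta\mathcal I$, with equality when $\Gamma=0$.

Substituting $\Phi^\top M\Phi$ for $M$ expresses (6) in the original coordinates. There $V$ becomes $\Gamma\Gamma^\top$ and the residual becomes

$$\dot M+A_1^\top M+MA_1+PBR_p^{-1}B^\top P+MCR_e^{-1}C^\top M. \tag{7}$$

Up to the sign of $M$, setting (7) to zero gives the equation whose escape times are used in [1]. In (6) the path may leave that equation in order to avoid an escape, and it pays for doing so.

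**Example 1.** Let $x\in\mathbb R^n$ be the relative position of two players with simple motion, so that $\dot x=u_p-u_e$. Take $Q=0$, $Q_f=I$, $R_p=I/a$ and $R_e=I/b$, with $a>b>0$. Then $P=I/\tau$, where $\tau(t)=1+(a-b)(T-t)$. The example of [1] has $n=2$, $a=4$, $b=2$ and $T=1$. In that case the open-loop strategy concedes an unbounded payoff, while one exact sample secures $J^*$. We compute the information needed in Section IV-E. △

## IV. Game under Limited Information

Dividing $\xi,w,z,\hat z$ and $H$ by $\sqrt\theta$ turns the game with price $\theta$ into one with price $1$. It divides both $J_\theta-J^*$ and $\mathcal V(\theta)$ by $\theta$. We therefore take $\theta=1$ in Lemmas 1–4.

### A. A Strategy for the Team

**Lemma 1.** For every $C^1$ path $M\succ0$, the team can guarantee
$$J_1\le J^*+\int\operatorname{tr}(VM+U_+)\,dt.$$

*Proof:* Let $S=U_+^{1/2}M^{1/2}$. Then $S^\top S\succeq D$ and $\operatorname{tr}(SM^{-1}S^\top)=\operatorname{tr}U_+$. With $e=\xi-\hat\xi$, the team uses

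$$s=Se,\qquad d\hat\xi=M^{-1}S^\top dy,\quad\hat\xi(0)=0,\qquad \hat z=K\hat\xi .$$

Thus $z=Ke$. By Itô's formula, the drift of $\|e\|_M^2$ is

$$e^\top\dot Me+2e^\top MGw-2\|s\|^2+\operatorname{tr}(VM+U_+).$$

By (5), $e^\top\dot Me\le\|s\|^2-\|z\|^2-\|G^\top Me\|^2$. Also, $2e^\top MGw\le\|w\|^2+\|G^\top Me\|^2$. Hence the drift is at most

$$\|w\|^2-\|z\|^2-\|s\|^2+\operatorname{tr}(VM+U_+).$$

Integrate, take expectations, and use $e(0)=0$ and (3). ∎

### B. A Strategy for the Evader

The infimum in (6) need not be attained, and the functional is not smooth. We obtain the evader's gains from a regularized problem.

**Lemma 2.** For every $\delta>0$ there are $\kappa\in(0,1)$, $\sigma>0$ and positive definite $C^1$ paths $M,X,Y$ such that, with $F=WM$,

$$\dot X+XF+F^\top X\preceq(1-\kappa)K^\top K-MWM-YVY, \tag{8}$$

$$X(0)+\kappa^{-1}\int K^\top K\,dt\preceq\sigma^{-1}I, \tag{9}$$

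$$\Delta:=\log\det(\sigma X(T))+\int\operatorname{tr}(2F+2VY-VX)\,dt\ \ge\ \mathcal V(1)-\delta. \tag{10}$$

*Proof:* Let $\epsilon>0$ be small, and set $\kappa=\sqrt\epsilon$ and $\nu=\epsilon^2$. The letter $c$ denotes positive constants independent of $\epsilon$, and $o(1)$ refers to $\epsilon\to0$.

Put $\tilde Q=(1-\kappa)K^\top K$. Define $\tilde D$ and $\tilde U$ as in (5), with $\tilde Q$ in place of $K^\top K$. Let

$$\phi(\lambda)=\frac{\lambda_+^2}{\lambda_++\nu}+\nu\lambda^2 .$$

This function is convex and $C^1$, and $\phi(\lambda)\ge\max\{\lambda_+-\nu,\nu\lambda^2\}$. Its derivative is an increasing homeomorphism of $\mathbb R$ with $\phi'(0)=0$. For $\lambda>0$ we have $\phi'(\lambda)=1-\nu^2/(\lambda+\nu)^2+2\nu\lambda$, so

$$\phi'(\lambda)\le1+2\nu\lambda,\qquad \lambda(1-\phi'(\lambda))\le\nu. \tag{11}$$

For a convex $C^1$ function $\phi$, the map $U\mapsto\operatorname{tr}\phi(U)$ is convex and $C^1$, with gradient $\phi'(U)$ [15]. We minimize

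$$f_\epsilon(M)=\int\operatorname{tr}\big(VM+\phi(\tilde U)\big)dt+\epsilon\operatorname{tr}M(0)+\epsilon\operatorname{tr}M(T)^{-1}.$$

*Step 1: existence and bounds.* Consider the paths with $f_\epsilon(M)\le f_\epsilon(I)\le c$. They satisfy $\int\operatorname{tr}\tilde U_+\,dt\le c$. Since $\dot M\preceq\tilde D\preceq(\operatorname{tr}\tilde U_+)M$, Gronwall's inequality gives $c^{-1}M(T)\preceq M(t)\preceq cM(0)$. The endpoint penalties then give

$$c^{-1}\epsilon I\preceq M(t)\preceq c\,\epsilon^{-1}I. \tag{12}$$

For fixed $\epsilon$, the term $\nu\lambda^2$ bounds these paths in $H^1$. A minimizing sequence thus has a subsequence along which $M$ converges uniformly and $\dot M$, hence $\tilde U$, converges weakly in $L^2$. By convexity in $\tilde U$, the limit is a minimizer. From now on $M$ denotes this minimizer.

The identity $\operatorname{tr}\tilde U=\frac{d}{dt}\log\det M+\operatorname{tr}(M^{-1}\tilde Q+WM)$ and (12) give
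$$\int\operatorname{tr}(M^{-1}\tilde Q)\,dt\le c\log(1/\epsilon).$$
Since $U-\tilde U=\kappa M^{-1/2}K^\top KM^{-1/2}$, subadditivity yields

$$\int\operatorname{tr}(VM+\tilde U_+)\,dt\ge\mathcal V(1)-c\kappa\log(1/\epsilon)=\mathcal V(1)-o(1). \tag{13}$$

On each fixed path, $f_\epsilon$ tends to the functional defining $\mathcal V(1)$. Hence $\min f_\epsilon\le\mathcal V(1)+o(1)$. Comparing this with (13), we obtain

$$\epsilon\operatorname{tr}M(T)^{-1}=o(1). \tag{14}$$

*Step 2: optimality conditions.* Define

$$\Lambda=\phi'(\tilde U),\qquad\Sigma=M^{-1/2}\Lambda M^{-1/2},\qquad\Xi=M^{-1/2}\tilde U\Lambda M^{-1/2}.$$

As $\tilde U$ and $\Lambda$ commute, $\Xi=M^{-1}\tilde D\Sigma=\Sigma\tilde DM^{-1}$. The gradient of $\operatorname{tr}\phi(M^{-1/2}\tilde DM^{-1/2})$ is $\Sigma$ with respect to $\tilde D$ and $-\Xi$ with respect to $M$.

Since $\phi'$ grows at most linearly and $\dot M\in L^2$, we may differentiate $f_\epsilon$ under the integral. For every smooth symmetric variation $E$,

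$$\int\operatorname{tr}\big(\Sigma\dot E+(F\Sigma+\Sigma F^\top+V-\Xi)E\big)dt+\epsilon\operatorname{tr}E(0)-\epsilon\operatorname{tr}\big(M(T)^{-2}E(T)\big)=0 .$$

Thus $\Sigma$ has an absolutely continuous version, and

$$\dot\Sigma=F\Sigma+\Sigma F^\top+V-\Xi,\qquad\Sigma(0)=\epsilon I,\qquad\Sigma(T)=\epsilon M(T)^{-2}. \tag{15}$$

With $F_1=F-\frac12M^{-1}\tilde D$, this is the Lyapunov equation $\dot\Sigma=F_1\Sigma+\Sigma F_1^\top+V$. It follows that $\Sigma\succ0$ on $[0,T]$, and so $\Lambda\succ0$ and $\tilde U\succ0$. Moreover, $\tilde U=(\phi')^{-1}(M^{1/2}\Sigma M^{1/2})$ is continuous, so $M$ and $\Sigma$ are $C^1$.

*Step 3: a uniform bound on $\Lambda$.* The matrix $Z=\Sigma M=M^{-1/2}\Lambda M^{1/2}$ is similar to $\Lambda$. The terms containing $\tilde D$ cancel in its derivative, which leaves

$$\dot Z=WMZ-ZM^{-1}\tilde Q+VM .$$

For an integer $p\ge1$, it follows that $\frac1p\frac d{dt}\operatorname{tr}(I+\Lambda)^p$ equals

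$$\operatorname{tr}\Big[(I+\Lambda)^{p-1}\Big(\Lambda\big(M^{1/2}WM^{1/2}-M^{-1/2}\tilde QM^{-1/2}\big)+M^{1/2}VM^{1/2}\Big)\Big].$$

By (12), this is at most $c\,\epsilon^{-1}\operatorname{tr}(I+\Lambda)^p$ in absolute value, with $c$ independent of $p$. Letting $p\to\infty$ shows that $\ell=\log\frac{1+\|\Lambda\|}2$ is Lipschitz in time with constant $c/\epsilon$.

By (11), $\ell\le\nu\operatorname{tr}\tilde U$, so $\int\ell_+\,dt\le c\,\epsilon^2$. Averaging over an interval of length $\epsilon^{3/2}$ containing $t$ gives $\ell(t)\le c\sqrt\epsilon$. Hence, for some constant $c_1>0$,

$$\Lambda(t)\prec(1+c_1\sqrt\epsilon)I\qquad\text{for all }t. \tag{16}$$

*Step 4: construction of $X$.* Let $\alpha$ solve

$$\dot\alpha=-(\alpha-1)\operatorname{tr}\tilde U-\nu,\qquad\alpha(T)=1+c_1\sqrt\epsilon.$$

Then $\alpha(T)\le\alpha(t)\le1+c\sqrt\epsilon$. Set

$$Y=\Sigma^{-1},\qquad X=\alpha Y-M=M^{1/2}(\alpha\Lambda^{-1}-I)M^{1/2}.$$

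By (16), $X\succ0$. From (15) and the definition of $\tilde D$,

$$\dot Y+YF+F^\top Y=M^{1/2}\tilde U\Lambda^{-1}M^{1/2}-YVY,$$
$$\dot M+MF+F^\top M=\tilde D-\tilde Q+MWM .$$

Consequently,

$$\dot X+XF+F^\top X=\tilde Q-MWM-\alpha YVY+M^{1/2}\Lambda^{-1}\big[\dot\alpha I+\tilde U(\alpha I-\Lambda)\big]M^{1/2}.$$

The bracket commutes with $\Lambda$. Its eigenvalues are $\dot\alpha+\lambda(\alpha-1)+\lambda(1-\phi'(\lambda))$, where $\lambda$ runs over the eigenvalues of $\tilde U$. These are nonpositive by (11) and $0<\lambda\le\operatorname{tr}\tilde U$. Since $\alpha\ge1$, (8) follows.

Define $\sigma^{-1}=\alpha(0)/\epsilon+\kappa^{-1}\int\|K\|^2dt$. Then (9) holds, and $\sigma/\epsilon\to1$.

*Step 5: evaluation of $\Delta$.* Integrating $\frac d{dt}\log\det\Sigma$ with (15) gives

$$\log\det(\epsilon Y(T))+\int\operatorname{tr}(2F+VY)\,dt=\int\operatorname{tr}\tilde U\,dt. \tag{17}$$

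Here $\epsilon Y(T)=M(T)^2$ and $\operatorname{tr}F\ge0$. Thus (12) implies $\int\operatorname{tr}(VY)\,dt\le c\log(1/\epsilon)$, and so
$$\int(\alpha-1)\operatorname{tr}(VY)\,dt=o(1).$$

By (14) and (15), $\operatorname{tr}\Lambda(T)=\epsilon\operatorname{tr}M(T)^{-1}=o(1)$. Therefore

$$\log\det(\sigma X(T))-\log\det(\epsilon Y(T))=n\log\frac\sigma\epsilon+\log\det\big(\alpha(T)I-\Lambda(T)\big)=o(1).$$

Finally, $2Y-X=Y+M-(\alpha-1)Y$. Combining these facts with (17) gives
$$\Delta=\int\operatorname{tr}(VM+\tilde U)\,dt+o(1).$$
Since $\tilde U\succ0$, (13) proves (10) for small $\epsilon$. ∎

We can now describe the evader's strategy. Given a seed $v\in\mathbb R^n$, it plays

$$w=G^\top M\eta,\qquad\eta=\xi+v-\bar\xi,\qquad\dot{\bar\xi}=(1-\kappa)X^{-1}K^\top(\hat z-K\bar\xi),\quad\bar\xi(0)=0. \tag{18}$$

The filter $\bar\xi$ infers the pursuer's estimate from the pursuer's actions, and the evader moves away from that estimate. The seed starts the motion in a direction that the pursuer does not know. No knowledge of the channel or the code is used.

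**Lemma 3.** Under (18), for every seed $v$, every pursuer input and every $t\le T$,

$$\begin{aligned}\int_0^t\big(\|z\|^2-\|w\|^2\big)dr\ \ge\ &\|\eta(t)\|^2_{X(t)}-\frac{\|v\|^2}\sigma\\&+\int_0^t\big(\|H^\top Y\eta\|^2-\operatorname{tr}(VX)\big)dr-2\int_0^t\eta^\top XH\,d\beta.\end{aligned} \tag{19}$$

*Proof:* We have $d\eta=(F\eta-\dot{\bar\xi})\,dt+H\,d\beta$ and $\eta(0)=v$. Put $q=\hat z-K\bar\xi$, so that $K\eta-q=z+Kv$. By (8), the drift of $\|\eta\|_X^2$ is at most

$$(1-\kappa)\big(\|K\eta\|^2-2q^\top K\eta\big)-\|w\|^2-\|H^\top Y\eta\|^2+\operatorname{tr}(VX).$$

The first term is at most $(1-\kappa)\|z+Kv\|^2\le\|z\|^2+\kappa^{-1}\|Kv\|^2$. Integrate and use (9). ∎

Thus the pursuer must keep $\eta$ small. The next lemma bounds the information that this requires.

**Lemma 4.** Let $v\sim\mathcal N(0,\sigma I)$ in (18). Let $u_p$ be square integrable and adapted to a filtration in which $\beta$ is a Brownian motion and $v$ is measurable at time $0$. Then

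$$\begin{aligned}2\,\mathbb I(v,\beta;u_p)\ \ge\ &\log\det(\sigma X(T))+2\int\operatorname{tr}(F+VY)\,dt\\&+n-\mathbb E\|\eta(T)\|_{X(T)}^2-\mathbb E\int\|H^\top Y\eta\|^2dt.\end{aligned} \tag{20}$$

*Proof:* Let $\Psi$ be the transition matrix of $F$. Write $\eta=\eta^0-\hat\eta$, where

$$d\eta^0=F\eta^0dt+H\,d\beta,\quad\eta^0(0)=v,\qquad\hat\eta(t)=\int_0^t\Psi(t,r)\dot{\bar\xi}(r)\,dr .$$

The process $\hat\eta$ is a causal function of $u_p$, and it is continuous in mean square.

Take a grid $t_k=kh$ of $[0,T]$, and put $b_k=\beta(t_{k+1})-\beta(t_k)$. By Gram–Schmidt, there is a standard Gaussian vector $\zeta_k$, built from the increments of $\beta$ on $[t_k,t_{k+1}]$, with two properties. Its leading block is $b_k/\sqrt h$, and $\eta^0(t_{k+1})-\Psi(t_{k+1},t_k)\eta^0(t_k)$ is a linear function of it. Define

$$d_k=H(t_k)^\top Y(t_k)\big(\eta^0(t_{k+1})-\hat\eta(t_k)\big),\qquad \zeta_k'=\zeta_k-(\sqrt h\,d_k,0).$$

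For a fixed path $u_p$, the map $(v,\zeta)\mapsto(\eta(T),\zeta')$ is affine with determinant $\det\Psi(T,0)=\exp\int\operatorname{tr}F\,dt$. Indeed, the map $(v,\zeta)\mapsto(\eta^0(T),\zeta)$ has this determinant. The remaining change of variables is unit triangular, because $\eta^0(t_{k+1})$ is a linear function of $\eta^0(T)$ and the $\zeta_j$ with $j>k$.

Let $\pi(v,\zeta\mid u_p)$ be the density under which $\eta(T)\sim\mathcal N(0,X(T)^{-1})$ and $\zeta'\sim\mathcal N(0,I)$ are independent. Let $\pi_0$ be the true density of $(v,\zeta)$. Nonnegativity of relative entropy gives $\mathbb I(v,\zeta;u_p)\ge\mathbb E\log(\pi/\pi_0)$. Since $\zeta$ is a function of $\beta$,

$$\begin{aligned}2\,\mathbb I(v,\beta;u_p)\ge\ &\log\det(\sigma X(T))+2\int\operatorname{tr}F\,dt+n-\mathbb E\|\eta(T)\|^2_{X(T)}\\&+\sum_k\mathbb E\big(2b_k^\top d_k-h\|d_k\|^2\big).\end{aligned}$$

As $b_k$ is independent of $\hat\eta(t_k)$ and $\eta^0(t_k)$,

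$$\mathbb E\,b_k^\top d_k=\int_{t_k}^{t_{k+1}}\operatorname{tr}\big(H(t_k)^\top Y(t_k)\Psi(t_{k+1},r)H(r)\big)dr .$$

When $h\to0$, the sum over $k$ therefore tends to $2\int\operatorname{tr}(VY)\,dt-\mathbb E\int\|H^\top Y\eta\|^2dt$. This proves (20). ∎

### C. The Value of the Game

**Theorem 1.** Under Assumption 1, for all $\theta,\delta>0$ the evader has a linear strategy with a Gaussian seed $v\in\mathbb R^n$ such that

$$J+2\theta\,\mathbb I(v,\beta;u_p)\ \ge\ J^*+\mathcal V(\theta)-\delta$$

for every pursuer input as in Lemma 4, whatever sensor and channel produce it.

*Proof:* Scale to $\theta=1$ and use (18) with $v\sim\mathcal N(0,\sigma I)$. Take expectations in (19) at $t=T$, noting that $\mathbb E\|v\|^2/\sigma=n$, and add (20). All terms containing $\eta$ cancel. By (3), what remains is $J-J^*+2\,\mathbb I(v,\beta;u_p)\ge\Delta$. Now apply (10). ∎

**Theorem 2.** Under Assumption 1, the game with payoff $J_\theta$ over the Gaussian feedback channel (2) has the value

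$$J^*+\mathcal V(\theta).$$

When $\Gamma=0$, this equals $\|x_0\|_{P(0)}^2+2\theta\mathcal I$. Each side can guarantee the value to within any $\delta>0$ by a linear strategy.

*Proof:* Lemma 1 gives the upper bound.

For the lower bound we use the following fact [16, Proposition 1]. If $s$ is adapted to a filtration in which $\beta_c$ is a Brownian motion, then the law of $\beta_c+\int_0^\cdot s\,dt$ has relative entropy at most $\frac12\mathbb E\int\|s\|^2dt$ with respect to Wiener measure.

Let $\omega$ be the team's seed, and apply this fact conditionally on $(v,\beta,\omega)$. Mutual information is at most the average relative entropy to any fixed reference measure. As $\omega$ is independent of $(v,\beta)$,

$$\mathbb I(v,\beta;u_p)\le\mathbb I(v,\beta;y\mid\omega)\le\frac12\,\mathbb E\int\|s\|^2dt .$$

This is the classical bound for Gaussian channels with feedback [17]. Theorem 1 completes the proof. ∎

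**Corollary 1.** Let Assumption 1 hold.

(i) Suppose that a scheme keeps $\mathbb I(v,\beta;u_p)\le\mathcal B<\mathcal I$ against every evader with seed $v$. Then its worst-case payoff $J$ is infinite.

(ii) If $\Gamma=0$, then $\mathcal I=0$ if and only if the open-loop strategy guarantees $J\le J^*$.

*Proof:* For (i), Theorem 1 gives $J\ge J^*+2\theta(\mathcal I-\mathcal B)-\delta$, and $\theta$ is arbitrary. Taking $\mathcal B=0$ proves the "if" part of (ii).

Conversely, let $M$ be any path and put $\lambda=\operatorname{tr}U_+$. Then
$$\tfrac d{dt}\|\xi\|_M^2\le\lambda\|\xi\|_M^2+\|w\|^2-\|K\xi\|^2.$$
Multiply by $\exp(-\int_0^t\lambda\,dr)$, integrate, and take the infimum over $M$. This gives $\int\|K\xi\|^2dt\le e^{2\mathcal I}\int\|w\|^2dt$. If $\mathcal I=0$, then $\hat z=0$ guarantees $J^*$ by (3). ∎

**Remark 1.** The evader's dilemma in [1] is a choice between not deviating and deviating by an arbitrarily large amount. In the priced game with $\Gamma=0$, not deviating guarantees only $J^*$, since the sensor may stay silent. Strategy (18) amplifies a small random seed by feedback. It guarantees nearly $J^*+2\theta\mathcal I$ whether or not the sensor transmits.

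### D. The Number of Bits

We now show that $\mathcal I$ also governs noiseless digital links, with no price and no randomness. Let $\Gamma=0$, and let $N$ copies of the game share one sensor. Payoffs and squared norms are summed over the copies.

A *code* has finitely many fixed transmission times. At each of them the sensor sends a symbol determined by its past observations. The pursuers' inputs are deterministic causal functions of the symbols. Silence counts as a symbol, so event-triggered schemes on any finite grid are included. The *size* of a code is the number of symbol sequences it can produce. Define

$$\mathcal L_N(\mathcal B)=\inf_{\text{size}\,\le\,e^{N\mathcal B}}\ \ \sup_{\int\|w\|^2dt\le1}\ \int\big(\|z\|^2-\|w\|^2\big)dt .$$

This is the loss relative to full information when $\mathcal B/\log2$ bits are available per game. By homogeneity, multiplying the evaders' energy allowance by any factor multiplies the loss by the same factor.

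**Theorem 3.** Let Assumption 1 hold, and let $\Gamma=0$.

(i) If $0\le\mathcal B<\mathcal I$, there is $c>0$ such that $\mathcal L_N(\mathcal B)\ge c$ for every $N\ge1$.

(ii) If $\mathcal B>\mathcal I$, there is $c>0$ such that $\mathcal L_N(\mathcal B)\le\exp(-e^{cN})$ for all large $N$.

*Proof:* (i) Since $\mathcal V(1)=2\mathcal I$, Lemma 2 provides data with $\Delta>2\mathcal B$. Choose $\rho>1$ with $n\log\rho<\Delta-2\mathcal B$. Fix a code, and let each evader use (18). Every joint seed $v\in\mathbb R^{nN}$ determines a unique play. In that play $\eta(T)=\Psi(T,0)v-\hat\eta(T)$, where $\Psi$ acts on each copy and $\hat\eta(T)$ takes at most $e^{N\mathcal B}$ values.

Fix $r>0$. Suppose that $\|\eta(T)\|_{X(T)}^2<\rho r$ for all $v$ in the ball $\|v\|^2\le\sigma r$. Then this ball is covered by at most $e^{N\mathcal B}$ translates of the ellipsoid $\|\Psi(T,0)v\|^2_{X(T)}<\rho r$. Each translate has $(\rho^ne^{-\Delta})^{N/2}<e^{-N\mathcal B}$ times the volume of the ball, which is a contradiction.

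For some seed in the ball, therefore, $\|\eta\|_X^2$ rises from at most $r$ to $\rho r$. Let the evaders switch to $w=0$ when it first does so. By (19), the loss is at least $(\rho-1)r$. The energy spent is at most $\rho r\int\|G^\top MX^{-1/2}\|^2dt$. This is at most $1$ for a suitable $r$ that depends on neither $N$ nor the code. Since the code is deterministic, the realized $w$ produces the same play when used as an open-loop input.

(ii) Choose a $C^1$ path $M$ with $\int\operatorname{tr}U_+\,dt<2\mathcal B$. Take $t_k=kh$ with $h=T/m$. For small $h$, the equation $\dot\Omega+K^\top K+\Omega W\Omega=0$ with $\Omega(t_{k+1})=M(t_{k+1})$ is solvable on $[t_k,t_{k+1}]$. Its value at $t_k$ is

$$\Omega_k=M(t_k)+hD(t_k)+o(h),$$

uniformly in $k$. Let $\gamma_{k1},\dots,\gamma_{kn}$ be the eigenvalues of $M(t_k)^{-1}\Omega_k$, each replaced by $1$ if it is smaller than $1$. Then $\sum_{k,i}\log\gamma_{ki}\to\int\operatorname{tr}U_+\,dt$ as $h\to0$. Fix $h$ and $\lambda>1$ such that

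$$\sum_{k,i}\log(\lambda\gamma_{ki})<2\mathcal B. \tag{21}$$

The pursuers use $\hat z=K\hat\xi$, where $\hat\xi$ starts at zero and changes only at $t_0,\dots,t_{m-1}$. With $e=\xi-\hat\xi$, completion of squares gives

$$\int_{t_k}^{t_{k+1}}\big(\|z\|^2-\|w\|^2\big)dt+\|e(t_{k+1}^-)\|^2_{M(t_{k+1})}\le\|e(t_k^+)\|^2_{\Omega_k}. \tag{22}$$

At $t_k$, use coordinates in which $M(t_k)=I$ and $\Omega_k$ is diagonal. Let $e_i\in\mathbb R^N$ collect the $i$-th error coordinate of all copies. Fix an integer $j_*$, and put $\epsilon=2\lambda^{-j_*}$. For each $i$, the sensor sends two items:

- the least $j\in\{0,\dots,j_*\}$ with $\|e_i\|^2\le\epsilon\lambda^j$;
- the index of a point $\hat e_i$, from a fixed covering of that ball, with $\|e_i-\hat e_i\|^2\le\epsilon\lambda^{j-1}/\gamma_{ki}$.

If no such $j$ exists, it sends a default pair from the same alphabet. The pursuers add $\hat e_i$ to their estimate.

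By the minimality of $j$, $\gamma_{ki}\|e_i-\hat e_i\|^2\le\|e_i\|^2+\epsilon$. As long as $j$ exists, (22) therefore gives

$$\int_0^{t_k}\big(\|z\|^2-\|w\|^2\big)dt+\|e(t_k^-)\|^2_{M(t_k)}\le kn\epsilon .$$

If $\int\|w\|^2dt\le1$ and $mn\epsilon\le1$, this implies $\|e_i\|^2\le2=\epsilon\lambda^{j_*}$. By induction, $j$ always exists, and the loss is at most $mn\epsilon$.

By Rogers' theorem [18], for fixed $\varrho>1$ a ball of radius $\varrho$ in $\mathbb R^N$ can be covered by $\varrho^Ne^{o(N)}$ unit balls. The size of the code is thus at most

$$(j_*+1)^{mn}\exp\Big(\frac N2\sum_{k,i}\log(\lambda\gamma_{ki})+o(N)\Big).$$

By (21), this is at most $e^{N\mathcal B}$ for large $N$ if $j_*=\lceil e^{2cN}\rceil$ with $c>0$ small. The loss $2mn\lambda^{-j_*}$ is then at most $\exp(-e^{cN})$ for large $N$. ∎

**Remark 2.** With $x_0=0$ and $R_e=\gamma^2I$, the requirement $J\le J^*$ for all $u_e$ is the finite-horizon $H_\infty$ specification of level $\gamma$. In the sense of Theorem 3, $\mathcal I$ is therefore the exact information per plant needed for that level when the sensor measures the state.

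### E. Example 1 Revisited

**Corollary 2.** In Example 1,

$$\mathcal I=\frac n2\cdot\frac{\sqrt a+\sqrt b}{\sqrt a-\sqrt b}\cdot\Big(\log\frac{b\,(1+(a-b)T)}{a}\Big)_+ .$$

*Proof:* Substituting $M=\mu/\tau$ in (7) gives

$$U=\mu^{-1/2}\dot\mu\,\mu^{-1/2}+\frac{g(\mu)}\tau,\qquad g(\lambda)=\frac{(1+\lambda)(a+b\lambda)}\lambda .$$

The minimum of $g$ is $g_*=(\sqrt a+\sqrt b)^2$, attained at $\sqrt{a/b}$. Define

$$L=\int\frac{dt}\tau=\frac{\log\tau(0)}{a-b},\qquad\psi(\lambda)=\int_0^\lambda\frac{dr}{r\,g(r)},\qquad L_*=\psi(\infty)=\frac{\log(a/b)}{a-b}.$$

Since $0\prec g_*g(\mu)^{-1}\preceq I$,

$$\operatorname{tr}U_+\ge g_*\operatorname{tr}\big(g(\mu)^{-1}U\big)=g_*\frac d{dt}\operatorname{tr}\psi(\mu)+\frac{ng_*}\tau .$$

Integrating gives $2\mathcal I\ge ng_*(L-L_*)_+$.

For the reverse inequality, take $\mu$ to be a multiple of the identity. Let it decrease along $\dot\mu=-\mu g(\mu)/\tau$ until it reaches $\sqrt{a/b}$, rest there, and then decrease again. On the two moving arcs $U=0$, and during the rest $U=(g_*/\tau)I$. In the clock $dt/\tau$, the moving arcs can have any total duration below $L_*$. Hence $2\mathcal I\le ng_*(L-L_*)_+$. ∎

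For the parameters of [1],

$$\mathcal I=(3+2\sqrt2)\log\tfrac32\approx2.363\ \text{nats}\approx3.41\ \text{bits}.$$

No three-bit code keeps the payoff bounded against an evader of unrestricted energy, wherever the bits are placed in time. When many such games share the link, $3.5$ bits per game make the loss a vanishing fraction of the evaders' energy allowance.

## V. Conclusion and Discussions

We determined the value of a linear-quadratic pursuit-evasion game played over a Gaussian feedback channel with priced energy. Nonlinear coding cannot lower this value, and no other channel does better per unit of mutual information. Without process noise, the value is governed by the single number $\mathcal I$. It vanishes exactly when no communication is needed, and it is the bit threshold for many copies of the game.

Several problems remain open. For a single game on a noiseless digital link, we have shown only that $\mathcal I$ is a lower bound, and the exact loss $\mathcal L_1(\mathcal B)$ is unknown. Our Gaussian scheme relies on noiseless feedback and on the absence of delay. Theorem 1 remains valid without these, but it need not be tight. Finally, the argument uses an evader that sees the pursuer's input, so the game in which both players depend on costly channels will require a different approach.
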